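\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\reals}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cB}{\mathcal B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\ns}[1]{\lVert #1\rVert_\Sigma}
\allowdisplaybreaks

\title{\bf Sharp Worst-Case Risk Ratios for Envelope-Guided Prediction in Multivariate Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Envelope scores rank the principal components of the predictors by their covariance with the response. The NIECE estimator thresholds these scores and envelope-guided regularization (EgReg) shrinks according to them, as principal components regression (PCR) and ridge regression do with the singular values. We ask how much each of the four methods, optimally tuned, can lose to each of the others on a single problem. For Gaussian data and methods that use at most $\gamma n$ components, where $n$ is the sample size and $\gamma<1$, we find the exact order of all twelve worst-case ratios of prediction risks. The number of predictors, their covariance and the coefficients are arbitrary, and the scores are computed from the training responses. Up to constants, EgReg is never worse than ridge and NIECE is never worse than EgReg, while EgReg can be worse than NIECE by a factor $\sqrt n/\log n$. Against PCR, NIECE loses at most $\log n$ and EgReg at most $n^{1/4}$, and both can gain $\sqrt n$. The restriction $\gamma<1$ is necessary: if all components are used, EgReg and NIECE can be inconsistent under every tuning on problems where ridge is consistent.
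\end{abstract}

\section{Introduction}
A predictor envelope is the smallest invariant subspace of the predictor covariance that contains the regression coefficients \citep{Cook2010,Cook2013}. It need not be spanned by high-variance directions, which is an old objection to choosing principal components (PCs) by their variance \citep{Jolliffe1982,Lang2020}. \citet{Zhang2023} responded with Non-Iterative Envelope Component Estimation (NIECE), which keeps the PCs with the largest \emph{envelope scores}. \citet{JK2025} introduced a shrinkage counterpart, envelope-guided regularization (EgReg). They placed PCR, ridge, NIECE and EgReg in a two-by-two taxonomy: a method either thresholds or shrinks, and it is guided either by singular values or by envelope scores.

\citet{JK2025} proved that EgReg improves on NIECE when the scores are known or independent of the responses. In their experiments EgReg was competitive with the other three methods in every setting, and it often did best when it used all of the PCs. This suggests a question about the taxonomy as a whole. \emph{For the estimators as they are actually computed, how much can one of the four methods lose to another on the same problem?}

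Such comparisons are well developed for methods guided by singular values. For a fixed design, \citet{Dhillon2013} showed that PCR has at most four times the risk of ridge. For random designs with bounded signal-to-noise ratio, \citet{Wu2026} showed that early-stopped gradient descent is always within a constant of ridge, going beyond the isotropic-prior comparison of \citet{Ali2019}. \citet{Kim2026} then showed that PCR is within a constant of every monotone spectral filter, and \citet{Cheng2026} gave deterministic equivalents for the risk of analytic filters. All of these estimators are linear in the response. The weights of EgReg and NIECE depend on the noise and are not monotone in the singular values, so these results do not apply to them.

In this paper, we answer the question for Gaussian data, up to constant factors. We first show that the out-of-sample risk of any rule that shrinks the leading PCs, however it uses the responses, is equivalent to a weighted sum of one-coordinate risks. It follows that EgReg is never much worse than ridge or gradient flow. It also follows that NIECE is never much worse than EgReg, and the converse fails by a polynomial factor. Table~\ref{tbl:ratios} gives the exact worst-case order of every pairwise ratio. Our contribution is the ten entries that involve an envelope method; the two that compare ridge with PCR are included for completeness. Finally, we show that the guarantees break down when nearly $n$ PCs are used, because fitting a material low-variance PC can then be harmful.

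Section~\ref{sec:setup} defines the methods and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} describes the problems that attain the worst cases, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendix.

\section{PCR, Ridge, and Envelope Scores}\label{sec:setup}
We observe $n$ independent copies of $(y,x)\in\reals^q\times\reals^p$, where
\begin{equation}\label{eq:model}
y'=x'\beta^*+\varepsilon',\qquad x\sim N(0,\Sigma),\qquad \varepsilon\sim N(0,\Sigma_\varepsilon),
\end{equation}
$x$ and $\varepsilon$ are independent, and $\Sigma$ is positive definite. We choose the unit of the response so that $\tr\Sigma_\varepsilon=1$. The data matrices are $X$ and $Y$, and $X=\sum_{j\le r}\hat\sigma_j\hat u_j\hat v_j'$ is the singular value decomposition, with $r=\min\{n,p\}$ and $\hat\sigma_1\ge\dots\ge\hat\sigma_r$. We write $|\cdot|$ for the Euclidean norm, $\ns{B}^2=\tr(B'\Sigma B)$, and $a\wedge b=\min\{a,b\}$.

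\subsection{The four methods as weights}
Let $\hat\mu_j=\hat\sigma_j^2/n$ and
\[
z_j=Y'\hat u_j=\theta_j+\xi_j,\qquad \theta_j=\hat\sigma_j{\beta^*}'\hat v_j,\qquad b_j=|\theta_j|^2 .
\]
Given $X$, the $\xi_j$ are independent $N(0,\Sigma_\varepsilon)$ vectors. The envelope score of the $j$th PC is $\hat\phi_j=|Y'X\hat v_j|^2/n^2=\hat\mu_j|z_j|^2/n$. A \emph{PC rule} on the first $d$ PCs is an estimator
\[
\hat\beta=\sum_{j\le d}w_j\,\hat v_jz_j'/\hat\sigma_j ,
\]
where each $w_j\in[0,1]$ is a measurable function of $(X,Y)$. For $\lambda>0$, put $t_j=\lambda/\hat\mu_j$. The four methods have the following weights.
\begin{center}
\begin{tabular}{lll}\toprule
 & Thresholding & Shrinkage\\\midrule
Singular values & PCR: $\ind\{1\ge t_j\}$ & Ridge: $1/(1+t_j)$\\
Envelope scores & NIECE: $\ind\{|z_j|^2\ge t_j\}$ & EgReg: $|z_j|^2/(|z_j|^2+t_j)$\\\bottomrule
\end{tabular}
\end{center}
The weights in the second row equal $\ind\{n\hat\phi_j\ge\lambda\}$ and $n\hat\phi_j/(n\hat\phi_j+\lambda)$. We denote the estimators by $\hat\beta^A(d,\lambda)$, where $A\in\{P,R,N,E\}$ is the initial of the method.

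The number $d$ is an input of the NIECE and EgReg algorithms, and we give PCR and ridge the same $d$ PCs. Ordinary ridge, which has $d=r$, is treated in Corollary~\ref{cor:full}. NIECE is usually indexed by the number $u$ of retained PCs instead of a threshold. The two indexings trace the same path of fits, and we write $\hat\beta^N[d,u]$ for the rule that keeps the $u$ highest scores among the first $d$.

\subsection{Tuned prediction risk}
Following \citet{JK2025}, we use the risk of predicting at a new $x$, conditional on the design:
\[
R(\hat\beta|X)=\E\big[\ns{\hat\beta-\beta^*}^2\,\big|\,X\big],\qquad R_A^*=\inf_{\lambda>0}R(\hat\beta^A(d,\lambda)|X).
\]
The expectation includes the randomness of the scores.

Fix $\gamma\in(0,1)$ and let $d_0=p\wedge\lfloor\gamma n\rfloor$. The positive constants $c$ and $C$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\gamma$ and $q$. In particular, they do not depend on $n$, $p$, $d$, $\Sigma$, $\Sigma_\varepsilon$ or $\beta^*$.

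\section{Theory}\label{sec:theory}
\subsection{Reducible and irreducible risk}
Let $P_d$ be the projection onto $\spn(\hat v_1,\dots,\hat v_d)$. \citet{JK2025} bound the risk by twice the sum of a reducible risk $R_{\rm red}=\E[\ns{\hat\beta-P_d\beta^*}^2|X]$ and an irreducible risk $R_{\rm irr}=\ns{\beta^*-P_d\beta^*}^2$. To compare the risks themselves, we need a matching lower bound. The difficulty is that the $\hat v_j$ are not orthogonal with respect to $\Sigma$, so errors along different PCs might cancel. Let $\omega_j=\hat v_j'\Sigma\hat v_j/\hat\mu_j$ be the ratio of the out-of-sample to the in-sample variance of the $j$th PC.

\begin{thm}\label{thm:reduction}
There is an event $\Omega$, determined by $X$ and of probability at least $1-Ce^{-cn}$, on which the following holds. For every $1\le d\le d_0$ we have $\max_{j\le d}\omega_j\lesssim1$, and every PC rule on the first $d$ PCs satisfies
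\begin{gather*}
R(\hat\beta|X)\asymp R_{\rm irr}+R_{\rm red},\qquad
nR_{\rm red}\asymp\sum_{j\le d}\omega_j\E\big[|w_jz_j-\theta_j|^2\,\big|\,X\big],\\
nR(\hat\beta|X)\gtrsim\cI:=nR_{\rm irr}+\sum_{j\le d}(b_j\wedge1).
\end{gather*}
\end{thm}

The quantity $\cI$ is a random-design version of the ideal risk of \citet{DJ1994}. The constraint $w_j\le1$ matters, since inflating the retained PCs can remove most of the bias of PCR when $p\gg n$ \citep{Zhao2026}. Our proof uses the head--tail decomposition of \citet{Bartlett2020} and \citet{Tsigler2023}, in which weak predictors add a nearly constant amount to every sample eigenvalue; see also \citet{Hucker2023}.

\subsection{Finite-sample dominance}
\begin{thm}\label{thm:dominance}
On $\Omega$, the following hold for every $1\le d\le d_0$ and $\lambda>0$.
\begin{enumerate}
\item[(a)] $R(\hat\beta^N(d,\lambda)|X)\lesssim R(\hat\beta^E(d,\lambda)|X)\lesssim R(\hat\beta^R(d,\lambda)|X)$.
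\item[(b)] There is $u\in\{0,\dots,d\}$, not depending on the noise, such that $R(\hat\beta^N[d,u]|X)\lesssim R(\hat\beta^E(d,\lambda)|X)$.
\end{enumerate}
\end{thm}

Thus shrinkage by envelope scores can improve on thresholding by at most a constant factor, under either indexing of NIECE. The inequalities hold for all $d\le d_0$ at once, so they remain true when $d$ is tuned. EgReg also matches linear methods that use all $r$ PCs.

\begin{cor}\label{cor:full}
Let $d=d_0$. Let $\tilde\beta(\lambda)$ be either ordinary ridge regression or gradient flow, which has weights $1-e^{-1/t_j}$ for all $j\le r$. On $\Omega$,
\[
R^*_N\lesssim R^*_E\lesssim\big(1+\ns{\beta^*}^2\big)\inf_{\lambda>0}R(\tilde\beta(\lambda)|X).
\]
\end{cor}

\subsection{Worst-case risk ratios}
Our main result determines every pairwise comparison.

\begin{table}[ht]
\centering
\caption{Order $\Lambda_n(A,B)$ of the worst-case ratio $R_A^*/R_B^*$}\label{tbl:ratios}
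\medskip
\begin{tabular}{lcccc}\toprule
 & $B=$ Ridge & $B=$ PCR & $B=$ EgReg & $B=$ NIECE\\\midrule
$A=$ Ridge & -- & $\sqrt n$ & $\sqrt n$ & $\sqrt n$\\
$A=$ PCR & $1$ & -- & $\sqrt n$ & $\sqrt n$\\
$A=$ EgReg & $1$ & $n^{1/4}$ & -- & $\sqrt n/\log n$\\
$A=$ NIECE & $1$ & $\log n$ & $1$ & --\\\bottomrule
\end{tabular}
\end{table}

\begin{thm}\label{thm:ratios}
Let $A$ and $B$ be two of the four methods, and let $n\ge C$.
\begin{enumerate}
\item[(a)] In every model \eqref{eq:model}, with probability at least $1-C\exp(-cn^{1/3})$, we have $R_A^*\le C\Lambda_n(A,B)R_B^*$ for all $1\le d\le d_0$.
\item[(b)] There is a model \eqref{eq:model} with $d=p\le n^{3/4}$, $\ns{\beta^*}\le1$ and a one-dimensional envelope in which $R_A^*\ge c\Lambda_n(A,B)R_B^*>0$ with at least the same probability.
\end{enumerate}
\end{thm}

In particular, NIECE is within a logarithm of the best of the four methods on every problem. Each of the other three is worse than NIECE by at least $\sqrt n/\log n$ on some problem.

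The polynomial upper bounds do not follow from one-coordinate comparisons. They hold because sampling error spreads the signal over many sample PCs, which limits what selection can gain. To state this, define
\[
\cB(\lambda)=\sum_{j\le d}\omega_jb_j(1\wedge t_j^2),\qquad \cV(\lambda)=\sum_{j\le d}\omega_j(1\wedge t_j^{-2}).
\]
Up to constants, these are $n$ times the reducible squared bias and the variance of ridge.

\begin{prop}\label{prop:leak}
With probability at least $1-C\exp(-cn^{1/3})$, the following holds for all $1\le d\le d_0$ and $\lambda>0$. If $\cI\ge1$ and $\cV(\lambda)\ge n^{1/3}\cI$, then $\cB(\lambda)\cV(\lambda)\lesssim n\cI$.
\end{prop}

The proof perturbs $\Sigma$ by small rotations, a device familiar from lower bounds for principal component analysis \citep[e.g.,][]{Wahl2022}.

\subsection{Using all of the principal components}
When $p\le\gamma n$, the results above cover the choice $d=r$, which \citet{JK2025} call EgReg(r). They do not extend to $p/n\to1$.

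\begin{thm}\label{thm:edge}
There are absolute constants $c,C>0$ with the following property. For all integers $n$ and $k$ with $Cn^{5/6}\le k\le cn$, there is a model \eqref{eq:model} with $q=1$, $p=n-k$, $\ns{\beta^*}^2\le2$ and a two-dimensional envelope such that, for $d=r=p$ and with probability at least $0.9$,
\[
R_R^*\le Ck/n,\qquad R_E^*\ge c,\qquad R_N^*\ge c .
\]
\end{thm}

So the constant comparing EgReg with ridge in Theorem~\ref{thm:dominance} must grow at least like $1/(1-\gamma)$, and EgReg(r) can lose a factor of order $n^{1/6}$ to ridge. In the example, the last PC is material and earns a high score. However, the sample direction $\hat v_p$ contains small spurious loadings on high-variance predictors, and out of sample these cost about $n/k$ times the signal that the PC explains. Any $\lambda$ large enough to suppress this PC also suppresses the main signal. By Corollary~\ref{cor:full}, taking $d=\lfloor n/2\rfloor$ removes the problem.

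\section{Extremal Examples}\label{sec:examples}
All lower bounds in Theorem~\ref{thm:ratios} come from one family. Let $\Sigma=\diag(s,1,\dots,1)$, let only the first row of $\beta^*$ be nonzero, and put $T=n\ns{\beta^*}^2$. Table~\ref{tbl:examples} lists the parameters and the resulting risks, which are verified in the appendix.

\begin{table}[ht]
\centering
\caption{Problems attaining the worst cases ($p$ is rounded down)}\label{tbl:examples}
\medskip\small
\begin{tabular}{ccccll}\toprule
 & $s$ & $p$ & $T$ & $nR^*\lesssim1$ for & Lower bound on $nR^*$\\\midrule
1 & $2$ & $\sqrt n$ & $\sqrt n$ & PCR, EgReg, NIECE & Ridge: $\sqrt n$\\
2 & $1/2$ & $\sqrt n$ & $\sqrt n$ & EgReg, NIECE & PCR: $\sqrt n$\\
3 & $2$ & $n^{3/4}$ & $n^{1/4}$ & PCR & EgReg: $n^{1/4}$\\
4 & $2$ & $\sqrt n$ & $(\log n)/(200q)$ & PCR & NIECE: $\log n$\\
5 & $1000(\log n)/\sqrt n$ & $\sqrt n$ & $\sqrt n$ & NIECE & EgReg: $\sqrt n/\log n$\\\bottomrule
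\end{tabular}
\end{table}

Examples 2 and 5 are random-design versions of the toy problem that motivates EgReg in \citet{JK2025}, where only the lowest-variance PC is material. In Example 2, EgReg gains the largest possible factor over PCR. In Example 5 the material score exceeds a typical noise score by only a logarithmic factor. That is enough for a threshold, but a smooth weight must either admit noise or shrink the signal. The gap in Example 5 persists if EgReg tunes $d$ as well and NIECE simply uses $u=1$.

\section{Discussion}\label{sec:discussion}
Using the responses to guide shrinkage costs at most a constant factor relative to ridge, provided that $d/n$ stays away from one. Among the two envelope-score methods, thresholding has the better worst case. This is compatible with the advantage of EgReg observed by \citet{JK2025}, because our statements ignore constant factors.

Several limitations remain. We assume Gaussian predictors and errors, and we compare oracle-tuned methods without analyzing cross-validation. Table~\ref{tbl:ratios} refers to NIECE indexed by a threshold; for a fixed count $u$ we have proved Theorem~\ref{thm:dominance}(b) and the separation in Example 5, but not the whole row and column. We also do not know whether the factor $n^{1/6}$ from Theorem~\ref{thm:edge} is the worst possible when $d=r$.

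\appendix
\section{Proofs}
We assume throughout that $n$ exceeds a constant, since otherwise the probability bounds can be made vacuous. Expectations over the noise are conditional on $X$, and $\|\cdot\|$ is the operator norm.

\subsection{One-coordinate risks}
Let $z=\theta+\xi$ with $\xi\sim N(0,\Sigma_\varepsilon)$, and let $b=|\theta|^2$. Since $|\xi|^2$ is a convex combination of $\chi^2_1$ variables, $\E|\xi|^2=1$, $\E|\xi|^4\le3$ and $\E e^{|\xi|^2/4}\le\sqrt2$. In some direction $\xi$ has variance at least $1/q$, so $P(|z|^2\ge v)\ge P(\chi^2_1\ge qv)$. Hence, for $v\ge0$,
\begin{equation}\label{eq:tails}
\E[|\xi|^2;|\xi|^2\ge v]\lesssim e^{-v/8},\qquad P(|z|^2<v)\le\sqrt{qv},\qquad P(|z|^2\ge v)\gtrsim e^{-qv}.
\end{equation}
Let $\ell_A(\theta,t)=\E|wz-\theta|^2$, where $w$ is the weight of method $A$ with $t_j=t$.

\begin{lem}\label{lem:one}
(i) For $\alpha\in[0,1]$ and any random variable $w\in[0,1]$, we have $\E|\alpha wz-\theta|^2\gtrsim(1-\alpha)^2b+(b\wedge1)$.

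(ii) For $t>0$,
\begin{gather*}
\ell_P=\ind\{t\le1\}+b\ind\{t>1\},\qquad \ell_R\asymp(1\wedge t^{-2})+b(1\wedge t^2),\\
\ell_E\asymp(1\wedge t^{-2})+(b\wedge1)+\big(b\wedge(t^2/b)\big),\\
e^{-qt}+(b\wedge1)+b\ind\{b\le t/4\}\lesssim\ell_N\lesssim e^{-t/32}+(b\wedge1)+b\ind\{b<4t\}.
\end{gather*}
\end{lem}

\begin{proof}
If $\xi'\theta\le0$ and $v\in[0,1]$, then
\begin{equation}\label{eq:wrongsign}
|vz-\theta|^2\ge v^2|\xi|^2+(1-v)^2b.
\end{equation}
By symmetry and the Paley--Zygmund inequality, $P(\xi'\theta\le0,|\xi|\ge1/2)\ge3/32$. Taking $v=\alpha w$ proves (i). The formulas for $\ell_P$ and $\ell_R$ are immediate.

For EgReg, $wz-\theta=\xi-tz/(|z|^2+t)$. The last term has norm at most $\sqrt t/2$, so $\ell_E\asymp1$ when $t\le1$, as claimed. Let $t>1$. If $b\le1$, then $|wz|\le|z|^3/t$ gives $\ell_E\lesssim t^{-2}+b$. If $b>1$, then $\ell_E\le2+2b\le4b$. Also $t|z|/(|z|^2+t)\le2t/|\theta|+3|\xi|$, as one sees by separating $|\xi|\le|\theta|/2$ from its complement, so $\ell_E\lesssim1+t^2/b$. This proves the upper bound. In the lower bound, (i) gives the term $b\wedge1$. It also gives the term $t^{-2}$ unless $|\theta|\le1/(200t)$, and in that case $|\xi|\ge1/2$ implies $|wz|\ge1/(68t)$, which suffices. Finally, if $b\ge1$, the event $\{\xi'\theta\le0,|\xi|\le2\}$ has probability at least $3/8$. On it $1-w\ge t/(5b+t)$, so \eqref{eq:wrongsign} gives the term $b\wedge(t^2/b)$.

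For NIECE, the loss is $|\xi|^2$ if $|z|^2\ge t$ and $b$ otherwise. In the first case, either $|\xi|^2\le b$ or $|\xi|^2\ge t/4$, so $\ell_N\lesssim b+e^{-t/32}$. If $b\ge4t$, then $|z|^2<t$ implies $b\le4|\xi|^2$, so $\ell_N\le4$. This proves the upper bound. On $\{\xi'\theta\ge0,|\xi|^2\ge t+1\}$ the loss is at least $1$, which gives the term $e^{-qt}$. If $b\le t/4$, then either $b\le4$ and (i) applies, or $t>16$ and the loss equals $b$ on $\{|\xi|<2\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:reduction}}
Rotate so that $\Sigma=\diag(\mu_1,\dots,\mu_p)$ with $\mu_1\ge\dots\ge\mu_p$, and put $\mu_i=0$ for $i>p$. Write $X=Z\Sigma^{1/2}$, where $Z$ has independent standard normal entries and columns $Z_i$. The subscripts $\le k$ and $>k$ select predictors. Let $G=XX'/n=G_{\le k}+G_{>k}$ and
\[
\kappa_k=\frac1n\sum_{i>k}\mu_i,\qquad \rho_k^2=\mu_{k+1}^2+\frac1n\sum_{i>k}\mu_i^2 .
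\]
We use two standard facts. First, with probability at least $1-2e^{-t^2/2}$, the singular values of an $n\times k$ standard Gaussian matrix lie between $|\sqrt n-\sqrt k|-t$ and $\sqrt n+\sqrt k+t$ \citep{DS2001}. Second, for fixed $F\succeq0$, Bernstein's inequality on a $1/4$-net of the sphere gives
\begin{equation}\label{eq:conc}
\|ZFZ'-(\tr F)I\|\le C_0\big(\sqrt n\|F\|_F+n\|F\|\big)
\end{equation}
with probability at least $1-2e^{-n}$, where $C_0$ is absolute. Fix an integer $K\ge2$ with $C_0(K^{-1/2}+K^{-1})\le1/2$, and put $m=Kn$, $\kappa=\kappa_m$ and $\rho=\rho_m$.

Let $\Omega$ be the event that, for all $0\le k\le m$, all $a\in\reals^n$, and $\beta$ equal to $0$ or to a column of $\beta^*$,
\begin{gather}
\|Z_{\le m}\|\lesssim\sqrt n,\qquad s_{\min}(Z_{\le d_0})\gtrsim\sqrt n,\qquad \|G_{>k}-\kappa_kI\|\lesssim\rho_k,\notag\\
\ns{X_{>k}'a}\lesssim\sqrt n\rho_k|a|,\qquad |X_{>k}\beta_{>k}|\lesssim\sqrt n\ns{\beta_{>k}},\qquad \sum_{i>k}\mu_i^2|Z_i|^2\lesssim n\sum_{i>k}\mu_i^2,\notag\\
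\ns{X'a-\beta}\gtrsim\sqrt n\rho|a|.\label{eq:angle}
\end{gather}
The first two lines hold with probability at least $1-Ce^{-cn}$ by these facts and Bernstein's inequality. For \eqref{eq:angle} we may assume $p>m$, since otherwise $\rho=0$. Let $\bar\Sigma=\diag(\mu_i\wedge\mu_{m+1})$, and let $\Pi$ project onto the orthogonal complement of $\bar\Sigma\Sigma^{-1/2}\beta$. Then
\[
\ns{X'a-\beta}=|\Sigma(Z'a-\Sigma^{-1/2}\beta)|\ge|\Pi\bar\Sigma Z'a|.
\]
The matrix $F=\bar\Sigma\Pi\bar\Sigma$ satisfies $\tr F\ge m\|F\|$ and $\tr F\ge n\rho^2$. Thus \eqref{eq:conc} gives $ZFZ'\succeq n\rho^2I/2$, and \eqref{eq:angle} follows. From now on we work on $\Omega$.

\emph{A lower bound.} Let $x=X'a/n$ and $L=\sqrt n\ns{x-\beta}$. By \eqref{eq:angle}, $\rho|a|\lesssim L$. Hence $\sqrt n\ns{x_{>m}}\lesssim L$, and so $\sqrt n\ns{\beta_{>m}}\lesssim L$. In the identity
\[
(G-\kappa I)a-X\beta=X_{\le m}(x-\beta)_{\le m}+(G_{>m}-\kappa I)a-X_{>m}\beta_{>m},
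\]
each term on the right therefore has norm $\lesssim L$. Thus, for all $a$,
\begin{equation}\label{eq:L}
n\ns{X'a/n-\beta}^2\gtrsim|(G-\kappa I)a-X\beta|^2+\rho^2|a|^2 .
\end{equation}

\emph{An upper bound.} Let $\bar\rho=\rho+\mu_d$, so that $\rho_d+|\kappa_d-\kappa|\lesssim\bar\rho$. Since $X_{\le d}x_{\le d}=G_{\le d}a$, for all $a$ we have
\begin{equation}\label{eq:U}
\sqrt n\ns{X'a/n}\lesssim|G_{\le d}a|+\rho_d|a|\lesssim|(G-\kappa I)a|+\bar\rho|a|.
\end{equation}
Weyl's inequalities give $\hat\mu_d\gtrsim\mu_d$, $\hat\mu_d\ge c\mu_d+\kappa-C\rho$, and $\hat\mu_j\ge\kappa-C\rho$ for all $j$. They also give $\hat\mu_j\le\kappa+C\bar\rho$ for $j>d$. Since $\rho^2\le\mu_d^2+\mu_d\kappa$, it follows that
\begin{equation}\label{eq:weyl}
\bar\rho+\kappa_d\lesssim\hat\mu_d,\qquad \bar\rho\lesssim|\hat\mu_j-\kappa|+\rho\ \ (j\le d),\qquad |\hat\mu_j-\kappa|\lesssim\bar\rho\ \ (j>d).
\end{equation}

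\emph{Coordinates.} Let $\alpha_j=(1-\kappa/\hat\mu_j)_+$ and $\varrho_j=\rho/\hat\mu_j$. Then $|\alpha_j-(1-\kappa/\hat\mu_j)|\lesssim\varrho_j$ for all $j$, and $\varrho_j\lesssim1$ for $j\le d$. The vector $\sum_jf_j\hat v_j/\hat\sigma_j$ equals $X'a/n$ for $a=\sum_jf_j\hat u_j/\hat\mu_j$. Summing \eqref{eq:L} over the columns of $\beta^*$ gives, for any $f_j\in\reals^q$,
\begin{equation}\label{eq:Lcoord}
n\Big\|\sum_{j\le r}\hat v_jf_j'/\hat\sigma_j-\beta^*\Big\|_\Sigma^2\gtrsim\sum_{j\le r}\big(|\alpha_jf_j-\theta_j|^2+\varrho_j^2|f_j|^2\big).
\end{equation}
By \eqref{eq:L} with $\beta=0$, together with \eqref{eq:U} and \eqref{eq:weyl},
\begin{equation}\label{eq:riesz}
n\Big\|\sum_{j\le d}\hat v_jf_j'/\hat\sigma_j\Big\|_\Sigma^2\asymp\sum_{j\le d}(\alpha_j^2+\varrho_j^2)|f_j|^2 .
\end{equation}
Taking a single term shows that $\omega_j\asymp\alpha_j^2+\varrho_j^2\lesssim1$, and the formula for $R_{\rm red}$ follows.

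Now put $f_j=w_jz_j$ for $j\le d$ and $f_j=0$ otherwise in \eqref{eq:Lcoord}, and take expectations. By Lemma~\ref{lem:one}(i), both $\sum_{j\le d}(1-\alpha_j)^2b_j$ and $\sum_{j\le d}(b_j\wedge1)$ are $\lesssim nR(\hat\beta|X)$. The identities
\[
\alpha(f-\theta)=(\alpha f-\theta)+(1-\alpha)\theta,\qquad \varrho(f-\theta)=\varrho(\alpha f-\theta)+(1-\alpha)\varrho f
\]
then give $R_{\rm red}\lesssim R(\hat\beta|X)$. The triangle inequality gives $R_{\rm irr}\lesssim R(\hat\beta|X)$ and $R(\hat\beta|X)\le2R_{\rm irr}+2R_{\rm red}$. \qed

\medskip
We record some consequences. Let $S_A(\lambda)=\cI+\sum_{j\le d}\omega_j\ell_A(\theta_j,t_j)$. Then $nR(\hat\beta^A(d,\lambda)|X)\asymp S_A(\lambda)$, and
\begin{equation}\label{eq:S}
S_R\asymp\cI+\cV+\cB,\qquad S_E\asymp\cI+\cV+\sum_{j\le d}\omega_j\big(b_j\wedge(t_j^2/b_j)\big).
\end{equation}
Let $J_*=\{j\le d:b_j>1\}$, and let $P_*$ project onto $\spn(\hat v_j:j\in J_*)$. By \eqref{eq:riesz},
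\begin{equation}\label{eq:sparse}
|J_*|\le\cI,\qquad n\ns{\beta^*-P_*\beta^*}^2\lesssim\cI .
\end{equation}
In particular, if $\cI<1$, the zero estimator is within a constant of every PC rule.

\subsection{Proofs of Theorem \ref{thm:dominance} and Corollary \ref{cor:full}}
\begin{proof}[Proof of Theorem \ref{thm:dominance}]
Lemma~\ref{lem:one} gives $\ell_N\lesssim\ell_E\lesssim(1\wedge t^{-2})+b\ind\{t>1\}\lesssim\ell_R$, which proves (a).

For (b), let $S=S_E(\lambda)$ and let all indices be at most $d$. If $\cI<1$, take $u=0$. If $\lambda\le2\kappa$, then all $t_j\lesssim1$ by \eqref{eq:weyl}, so $\sum_j\omega_j\lesssim\cV(\lambda)$ and we take $u=d$. In the remaining case $S\ge1$, and $t_j\le1$ implies $\alpha_j\ge1/2$ and hence $\omega_j\gtrsim1$. So the set $\cA=\{j:t_j\le\max(1,b_j)\}$ has $|\cA|\lesssim\cV(\lambda)+\cI\lesssim S$. Define
\[
h=\Big\lfloor\sum_{j\notin\cA}e^{-t_j}\Big\rfloor,\qquad u=|\cA|+h,\qquad y_j=\frac{|z_j|^2}{t_j},\qquad N(x)=\#\{j\notin\cA:y_j\ge x\}.
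\]
The rule retains the $u$ largest $y_j$. By Theorem~\ref{thm:reduction}, it suffices to bound $\sum_j\omega_jb_jP(j\text{ discarded})$ and $\sum_j\omega_j\E[|\xi_j|^2;j\text{ retained}]$ by $CS$.

\emph{Discarded PCs.} For $j\notin\cA$ and $x\ge32$, the event $y_j\ge x$ implies $|\xi_j|^2\ge xt_j/4$, so its probability is at most $\sqrt2e^{-x/32}e^{-t_j}$. By Markov's inequality, $P(N(x)>h)\le\sqrt2e^{-x/32}$. Suppose that $b_j\ge128t_j$, so that $j\in\cA$. If $j$ is discarded, then more than $h$ indices outside $\cA$ are retained. Hence either $N(b_j/(4t_j))>h$, or $|z_j|^2<b_j/4$, and the latter has probability at most $4/b_j$. Therefore
\[
b_jP(j\text{ discarded})\lesssim b_j\wedge(1+t_j^2/b_j)\lesssim\ell_E(\theta_j,t_j).
\]
The same bound is trivial when $b_j<128t_j$.

\emph{Retained PCs with small scores.} Let $D(x)$ be the number of retained indices with $y_j<x$. We claim that $\E D(x)\lesssim Sx^{1/8}$ for $x\le x_0$, where $x_0$ is a small constant. We have
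\[
D(x)\le\#\{j\in\cA:y_j<x\}+(h-N(x))_+ .
\]
For $j\in\cA$, \eqref{eq:tails} gives $P(y_j<x)\le\sqrt{qxt_j}$. If also $t_j>1$, then $b_j\ge t_j$ and $P(y_j<x)\le4/t_j$. So $P(y_j<x)\lesssim x^{1/3}$ in both cases. For $j\notin\cA$, put $p_j=P(y_j\ge x)$ and $\vartheta=\frac18\log(1/x)$. Then
\[
1-p_j+p_je^{-\vartheta}\le\exp(-\vartheta e^{-t_j}).
\]
Indeed, if $1<t_j\le x^{-1/2}$, the left side is at most $2e^{-\vartheta}\le e^{-\vartheta/e}$. If $t_j>x^{-1/2}$, then $p_j\gtrsim e^{-t_j/2}$, so $p_j\ge2\vartheta e^{-t_j}$, while the left side is at most $1-p_j/2$. By independence, $\E e^{\vartheta(h-N(x))}\le1$. Since $k_+\le e^{\vartheta(k-1)}$ for integers $k$, we get $\E(h-N(x))_+\le x^{1/8}$. This proves the claim.

\emph{Noise in the retained PCs.} The terms with $|\xi_j|^2\le b_j$ contribute at most $\sum_j\omega_j(b_j\wedge1)\lesssim\cI$. In the other terms, $|\xi_j|^2\ge y_jt_j/4$. Those with $y_j\ge x_0$ contribute $\lesssim\sum_j\omega_je^{-x_0t_j/32}\lesssim\cV(\lambda)$. For $l\ge0$, consider those with $2^{-l-1}x_0\le y_j<2^{-l}x_0$, and split them according to whether $|\xi_j|^2\le32(l+1)$. By the claim and \eqref{eq:tails}, they contribute at most a constant times
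\[
(l+1)\E D(2^{-l}x_0)+e^{-2l}\sum_j\omega_j\exp(-2^{-l}x_0t_j/128)\lesssim(l+1)2^{-l/8}S+(4/e^2)^l\,\cV(\lambda).
\]
The sum over $l$ is $\lesssim S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:full}]
Both linear methods have $w_j\asymp\hat\mu_j/(\hat\mu_j+\lambda)$, and their one-coordinate risks are $\gtrsim(1\wedge t^{-2})+b\ind\{t>1\}\gtrsim\ell_E$. Write $\tilde\beta(\lambda)=\tilde\beta_1+\tilde\beta_2$, where $\tilde\beta_1$ collects the first $d$ PCs, and let $\tilde R=R(\tilde\beta(\lambda)|X)$. Then $R_E^*\lesssim R(\tilde\beta_1|X)$ by Theorem~\ref{thm:reduction}, and $R_E^*\le\ns{\beta^*}^2$ by letting $\lambda\to\infty$. So it suffices to show that either $\tilde R\gtrsim1$ or $\E\ns{\tilde\beta_2}^2\lesssim\tilde R$.

We may assume $d<r$, so that $d\asymp n$. Let $\eta=\bar\rho/(\bar\rho+\kappa+\lambda)$. By \eqref{eq:weyl}, $(\alpha_j+\varrho_j)w_j\gtrsim\eta$ for $j\le d$. Hence \eqref{eq:Lcoord} gives
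\[
n\tilde R\gtrsim n\eta^2+\sum_{j>d}(1-\alpha_jw_j)^2b_j .
\]
If $\eta$ exceeds a small constant, we are done. Otherwise \eqref{eq:weyl} gives $w_j/\hat\mu_j\lesssim\eta/\bar\rho$ and $\alpha_jw_j\le1/2$ for $j>d$. Then \eqref{eq:U} yields $n\E\ns{\tilde\beta_2}^2\lesssim\eta^2\sum_{j>d}(1+b_j)\lesssim n\tilde R$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:leak}}
For a column $\beta$ of $\beta^*$, define
\[
B_\beta(\lambda)=\sum_{i\le p}\mu_i\beta_i^2\Big(1\wedge\frac{\lambda^2}{\mu_i^2}\Big),\qquad V(\lambda)=\sum_{i\le p}\Big(1\wedge\frac{\mu_i^2}{\lambda^2}\Big).
\]
The next lemma is a version of the ridge upper bound of \citet{Tsigler2023}.

\begin{lem}\label{lem:ridge}
On $\Omega$, if $\lambda>0$ and $\lambda\ge\lambda_0:=\mu_{d+1}+\kappa_d$, then
\[
\lambda^2|(G+\lambda I)^{-1}X\beta|^2\lesssim nB_\beta(\lambda),\qquad \|(G+\lambda I)^{-1}Z\Sigma\|_F^2\lesssim nV(\lambda).
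\]
Consequently, $\cB(\lambda)\lesssim n\sum_\beta B_\beta(\lambda)$ and $\cV(\lambda)\lesssim V(\lambda)$.
\end{lem}

\begin{proof}
Let $k=\#\{i:\mu_i>\lambda\}\le d$. Then $\kappa_k+\rho_k\lesssim\lambda$, so $\|G_{>k}\|\lesssim\lambda$ and $\|(G+\lambda I)^{-1}G_{\le k}\|\lesssim1$. The matrix $F=nZ_{\le k}(Z_{\le k}'Z_{\le k})^{-1}$ has $k$ columns and norm $\lesssim\sqrt n$. The identities $Z_{\le k}\Sigma_{\le k}=G_{\le k}F$ and $X_{\le k}\beta_{\le k}=G_{\le k}F\Sigma_{\le k}^{-1/2}\beta_{\le k}$ bound the contributions of the first $k$ predictors. For the others, use $\|(G+\lambda I)^{-1}\|\le1/\lambda$ and the definition of $\Omega$. The consequences follow from $\omega_j\lesssim1$ and $\omega_j\hat\mu_j^2=|\Sigma Z'\hat u_j|^2/n$.
\end{proof}

\begin{lem}\label{lem:rotate}
Fix $\lambda>0$ with $n^{1/4}\le V:=V(\lambda)\le n$, and fix a column $\beta$. With probability at least $1-Ce^{-cV}$, every linear combination $y$ of at most $s=V/\log^2n$ of the $\hat v_j$ satisfies $\ns{y-\beta}^2\gtrsim B_\beta(\lambda)V/n$.
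\end{lem}

\begin{proof}
We may assume $\beta\ne0$ and rescale so that $\lambda=B_\beta(\lambda)=1$. Let $H=\diag(\mu_i\wedge\mu_i^{-1})$, $\nu_i=1\wedge\mu_i$ and $g=H\beta$. Each of $|v|$, $\ns v$ and $\|v\|_{\Sigma^{-1}}$ is at most $|H^{-1/2}v|$, and $|H^{-1/2}g|^2=g'\beta=1$. Since $V\le n$, we need only consider $y$ with $\ns{y-\beta}\le1/2$. Such $y$ satisfy $g'y\ge1/2$.

Let $k_l=2^l\lfloor V/4\rfloor$, and consider the blocks $\mathcal K_l=\{k_{l-1}+1,\dots,k_l\}$ with $l\ge1$ and $k_l\le p\wedge m$. Since $\nu_i$ is nonincreasing and $k_1\le V/2$,
\begin{equation}\label{eq:blocks}
V/2\le2\sum_l|\mathcal K_l|\,\nu_{k_l}^2+n\rho^2 .
\end{equation}
Write $y=X'a_0/n$. With probability at least $1-e^{-cn}$ we have $|Xg|\le2\sqrt n$, and then $g'y\ge1/2$ forces $|a_0|\ge\sqrt n/4$. By \eqref{eq:L}, $\ns{y-\beta}^2\gtrsim\rho^2$ on $\Omega$.

Now fix a block $\mathcal K=\mathcal K_l$. Put $k=|\mathcal K|$, $\nu=\nu_{k_l}$ and $\delta^2=c_1k/n\le c_1K$, where $c_1$ is a small constant. Let $\mathcal F$ be the set of designs for which some combination $y$ of at most $s$ right singular vectors has
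\[
\ns{y-\beta}\le1/2\qquad\text{and}\qquad\ns{(y-\beta)_{\mathcal K}}<\delta\nu/4 .
\]
We show that $P(X\in\mathcal F)\le e^{-ck}$. Since the blocks are disjoint, the lemma then follows from \eqref{eq:blocks} and a union bound.

Let $e$ be independent of $X$ and uniform among the unit vectors that are supported on $\mathcal K$ and orthogonal to $H^{1/2}g$ and $H^{1/2}\beta$. Put
\[
a=\delta H^{1/2}e,\qquad \Psi=ag'-ga',\qquad O=(I+\Psi)(I-\Psi)^{-1}.
\]
The matrix $O$ is orthogonal. Given $e$, the design $XO'$ has $N(0,O\Sigma O')$ rows, and its right singular vectors are $O\hat v_j$. Since $\|\Sigma^{-1/2}\Psi\Sigma^{1/2}\|_F\le2\delta$, the eigenvalues $\tau_i$ of $\Sigma^{-1/2}O\Sigma O'\Sigma^{-1/2}$ satisfy $\sum_i(\tau_i-1)^2\lesssim\delta^2$. Under $N(0,O\Sigma O')$, the likelihood ratio of $N(0,\Sigma)$ has second moment $\prod_i\tau_i(2\tau_i-1)^{-1/2}\le e^{C\delta^2}$. Applying the Cauchy--Schwarz inequality and averaging over $e$ gives
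\begin{equation}\label{eq:change}
P(X\in\mathcal F)^2\le e^{Cc_1k}P(XO'\in\mathcal F).
\end{equation}

Suppose that $XO'\in\mathcal F$ with witness $y=Ox$, where $x\in\spn(\hat v_j:j\in J)$ and $|J|\le s$. Let $v=(I-\Psi)^{-1}x$, so that $y=v+\Psi v$ and $y-x=2\Psi v$. Since $a'g=a'\beta=0$,
\[
(1+|a|^2|g|^2)\,g'v=g'y+|g|^2a'(y-\beta)\ge(1-\delta)/2,
\]
and hence $g'v\ge1/4$. Restricting $y-x=2\Psi v$ to $\mathcal K$ gives
\[
2(g'v)\,a=(y-\beta)_{\mathcal K}+\big(\beta-x+2(a'v)g\big)_{\mathcal K}.
\]
For vectors $f$ supported on $\mathcal K$, we have $|H^{-1/2}f|\le\ns f/\nu$. So $e$ is within distance $1/2$ of the subspace spanned by $H^{-1/2}\beta_{\mathcal K}$, $H^{-1/2}g_{\mathcal K}$ and $H^{-1/2}(\hat v_j)_{\mathcal K}$, $j\in J$. Its projection onto that subspace therefore has length at least $\sqrt3/2$.

Given $X$ and $J$, this length is a $1$-Lipschitz function of $e$ with mean at most $\sqrt{(s+2)/(k-2)}\le1/2$. By concentration on the sphere, it reaches $\sqrt3/2$ with probability at most $e^{-c_2k}$, where $c_2$ is absolute. Since $k\ge V/5$, there are at most $(n+1)^s\le e^{c_2k/2}$ sets $J$. Thus $P(XO'\in\mathcal F)\le e^{-c_2k/2}$, and \eqref{eq:change} completes the proof when $c_1$ is small enough.
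\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:leak}]
Let $c_3$ be a small constant. For each integer $v$ with $c_3n^{1/3}/2\le v\le n\wedge p$, let $\lambda_v$ be the largest solution of $V(\lambda_v)=v$. With the stated probability, $\Omega$ holds and Lemma~\ref{lem:rotate} holds at every $\lambda_v$ for every column.

Let $\lambda$ be as in the proposition, and put $\bar\lambda=\max(\lambda,\lambda_0)$. Since $\lambda_0\lesssim\hat\mu_d$ by \eqref{eq:weyl}, Lemma~\ref{lem:ridge} gives $\cV(\lambda)\lesssim\cV(\bar\lambda)\lesssim V(\bar\lambda)$. Also $\cV(\lambda)\lesssim n$. So $v=\lfloor c_3\cV(\lambda)\rfloor$ is at most $n\wedge V(\bar\lambda)$, and $\lambda_v\ge\bar\lambda$. Moreover, $|J_*|\le\cI\le v/\log^2n$. By \eqref{eq:sparse}, the two lemmas and the monotonicity of $\cB$,
\[
\cI\gtrsim n\ns{\beta^*-P_*\beta^*}^2\gtrsim v\sum_\beta B_\beta(\lambda_v)\gtrsim\frac{v\,\cB(\lambda_v)}n\gtrsim\frac{\cV(\lambda)\cB(\lambda)}n.\qedhere
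\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:ratios}}
\begin{proof}[Proof of (a)]
We work on $\Omega$ and the event of Proposition~\ref{prop:leak}. Each method tends to the zero estimator as $\lambda\to\infty$, so we may assume $\cI\ge1$. The entries equal to $1$ follow from Theorem~\ref{thm:dominance} and from $\ell_P\lesssim\ell_R$. The function $\cV$ is continuous and decreases from $\cV(0)=\sum_{j\le d}\omega_j$ to $0$. Let $W(\lambda)=\sum_{j\le d}\omega_j\ind\{\hat\mu_j\ge\lambda\}$. Then $W\le\cV$, and
\begin{equation}\label{eq:scale}
\cV(x\lambda)\le W(\lambda)+\cV(\lambda)/x^2\qquad(x\ge1).
\end{equation}

\emph{The entries $\sqrt n$.} If $\cV(0)\le\sqrt n\,\cI$, let $\lambda\to0$. Otherwise choose $\lambda$ with $\cV(\lambda)=\sqrt n\,\cI$, so that $\cB(\lambda)\lesssim\sqrt n$. In both cases $\inf S_P\lesssim\inf S_R\lesssim\sqrt n\,\cI$, while $S_B\ge\cI$ for every method $B$.

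\emph{NIECE against PCR.} Compare PCR at $\lambda$ with NIECE at $32\lambda\log n$. By Lemma~\ref{lem:one}, $\ell_N\lesssim\log n$ when $\hat\mu_j\ge\lambda$, and $\ell_N\lesssim b_j+1/n$ otherwise. Hence $S_N(32\lambda\log n)\lesssim S_P(\lambda)\log n$.

\emph{EgReg against PCR.} Let $S=S_P(\lambda)$ and $M=n^{1/4}$. If $\cV(\lambda)\le M^3S$, put $\lambda_1=\lambda$. Otherwise choose $\lambda_1>\lambda$ with $\cV(\lambda_1)=M^3S$. The sum $\sum_{\hat\mu_j<\lambda_1}\omega_jb_j$ is at most $S$ in the first case, and at most $\cB(\lambda_1)\lesssim M$ in the second. In both cases $W(\lambda_1)\le S$. Using $b\wedge(t^2/b)\le t$ when $\hat\mu_j\ge\lambda_1$, we obtain from \eqref{eq:S} and \eqref{eq:scale} that
\[
S_E(M\lambda_1)\lesssim\cI+\cV(\lambda_1)/M^2+MW(\lambda_1)+\sum_{\hat\mu_j<\lambda_1}\omega_jb_j\lesssim MS .
\]

\emph{EgReg against NIECE.} Let $S=S_N(\lambda)$, $t_j=\lambda/\hat\mu_j$ and $M=\sqrt n/\log n$. By Lemma~\ref{lem:one}, the indices with $b_j\le t_j/4$ satisfy $\sum\omega_jb_j\lesssim S$. For the other indices, $t_j^2/b_j\le16b_j$. Splitting at $\hat\mu_j=\lambda_2$ as above gives, for all $\lambda_2>0$ and $x\ge1$,
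\begin{equation}\label{eq:EN}
S_E(x\lambda_2)\lesssim S+\cV(\lambda_2)/x^2+xW(\lambda_2)+(x\lambda_2/\lambda)^2\cB(\lambda_2).
\end{equation}
Let $\lambda_1=8q\lambda/\log n$. If $\hat\mu_j\ge\lambda_1$, then $\ell_N\gtrsim n^{-1/8}$, so $W(\lambda_1)\lesssim n^{1/8}S$. There are three cases.
\begin{itemize}
\item If $\cV(0)\le MS$, let the tuning parameter of EgReg tend to $0$.
\item If $\cV(\lambda_1)\le MS<\cV(0)$, take $x=1$ and $\lambda_2\le\lambda_1$ with $\cV(\lambda_2)=MS$. Then $xW(\lambda_2)\le MS$.
\item If $\cV(\lambda_1)>MS$, take $\lambda_2=\lambda_1$ and $x^2=\cV(\lambda_1)/(MS)\lesssim n/M$. Then $xW(\lambda_2)\lesssim n^{3/8}\sqrt{\log n}\,S\lesssim MS$.
\end{itemize}
In the last two cases $\cV(\lambda_2)=x^2MS$, so Proposition~\ref{prop:leak} gives $\cB(\lambda_2)\lesssim n/(x^2M)$. The last term of \eqref{eq:EN} is then $\lesssim n/(M\log^2n)=M$. Hence $\inf S_E\lesssim MS$ in all cases.
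\end{proof}

\begin{proof}[Proof of (b)]
Consider the family of Section~\ref{sec:examples} with $d=p$, $1\le T\le n/p$, and either $s=2$ or $s\le1/2$. With probability at least $1-2e^{-p/2}$, we have $X'X/n=\Sigma^{1/2}(I+F)\Sigma^{1/2}$ with $\|F\|\lesssim\sqrt{p/n}=o(1)$. Then all $\omega_j=1+o(1)$. One sample eigenvalue, indexed by $*$, equals $s(1+o(1))$, and the others equal $1+o(1)$. Since $|(X'X/n-sI)e_1|\lesssim\sqrt{sp/n}$, we have $\sum_{j\ne*}(e_1'\hat v_j)^2\lesssim sp/n$. As $b_j=\hat\mu_j(T/s)(e_1'\hat v_j)^2$, it follows that
\[
b_*=T(1+o(1)),\qquad \sum_{j\ne*}b_j\lesssim Tp/n\le1,\qquad \cI\asymp1 .
\]
When $s=2$, we have $S_P(3/2)\lesssim1$. In all cases,
\begin{equation}\label{eq:ex}
S_E(\lambda)\asymp1+p(1\wedge\lambda^{-2})+\Big(T\wedge\frac{\lambda^2}{s^2T}\Big).
\end{equation}

In Examples 1 and 2, $S_N(n^{1/4})\lesssim S_E(n^{1/4})\lesssim1$. In Example 1, $S_R\gtrsim p$ for $\lambda\le1$ and $S_R\gtrsim T$ for $\lambda>1$. In Example 2, PCR either keeps all $p$ PCs or discards the PC $*$, so $S_P\gtrsim\sqrt n$. In Example 3, \eqref{eq:ex} is $\gtrsim n^{1/4}$ on both sides of $\lambda=n^{1/4}$. In Example 4, $\lambda\le(\log n)/(8q)$ gives $S_N\gtrsim pn^{-1/4}$, while a larger $\lambda$ gives $b_*\le t_*/4$ and hence $S_N\gtrsim T$.

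In Example 5, $\lambda=32\log n$ gives $b_*\ge4t_*$ and $\sum_je^{-t_j/32}\le1$, so $S_N\lesssim1$. Meanwhile \eqref{eq:ex} is $\gtrsim\sqrt n/\log n$ on both sides of $\lambda=\sqrt{\log n}$. Choosing $d<p$ does not help EgReg, since then $nR_{\rm irr}\gtrsim T$. The rule $\hat\beta^N[p,1]$ selects the PC $*$ unless some $|\xi_j|^2$ exceeds $20\log n$. That event has probability $\lesssim n^{-4}$, so this rule also has risk $\lesssim1/n$.

Finally, for $s=2$, $p=\lfloor\sqrt n\rfloor$ and $T=1$, all four tuned risks are of order $1/n$. This covers the entries equal to $1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:edge}}
Let $M=n/k$ and $\epsilon=c_0/M$, where $c_0$ is a small absolute constant. By the hypothesis, we may assume that $M$ is large and that $M^6/n$ is small, depending on all other constants in the proof. For a unit vector $g\in\reals^k$, let
\[
\Sigma=\diag(MI_k,\,I_{p-k-1},\,\epsilon),\qquad \beta^*=\big(g'/\sqrt M,\,0,\dots,0,\,\beta_p\big)',\qquad \beta_p=(\epsilon M)^{-1/2}.
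\]
Then $\ns{\beta^*}^2=1+1/M$. Partition $Z=[Z_{(1)},Z_{(2)},\zeta]$ in the same way, so that $X\beta^*=Z_{(1)}g+\zeta/\sqrt M$. We use Markov's inequality three times, each with failure probability $0.01$. The other events fail with probability $o(1)$. They include $\Omega$ with $\gamma=1/2$, and the bounds $\|Z\|\le3\sqrt n$, $s_{\min}(Z)\ge k/(4\sqrt n)$, $|\zeta|^2\le2n$ and $|X\beta^*|^2\ge n/2$.

\emph{Step 1: ridge.} Take $\lambda=\sqrt M$. Then $B_{\beta^*}(\lambda)=2/M$ and $V(\lambda)\le2n/M$, and Lemma~\ref{lem:ridge} applies with $d=\lfloor n/2\rfloor$. The variance of ordinary ridge is $\|(G+\lambda I)^{-1}Z\Sigma\|_F^2/n^2\lesssim1/M$. Its bias is $\Delta=X'a/n-\beta^*$, where $a=(G+\lambda I)^{-1}X\beta^*$, and $X\Delta=-\lambda a$. Since $s_{\min}(Z_{(1)})\gtrsim\sqrt n$,
\[
\sqrt n\ns\Delta\lesssim|X\Delta|+\sqrt n\ns{\Delta_{>k}}\lesssim\lambda|a|+\sqrt{n/M}\lesssim\sqrt{n/M}.
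\]
Hence $R_R^*\lesssim1/M$. In the remaining steps, $\hat\beta$ is EgReg or NIECE with $d=p$.

\emph{Step 2: large $\lambda$.} Both rules satisfy $w_j^2\le1\wedge(\hat\mu_1z_j^2/\lambda)$, and $\hat\mu_1\le9M$. Separating cases according to which of the two parts of $z_j$ below is larger gives
\[
w_j^2z_j^2\le4(\hat u_j'\zeta)^2/M+144M(\hat u_j'Z_{(1)}g+\xi_j)^4/\lambda .
\]
Multiplying $Z_{(1)}$ on the right by an orthogonal matrix changes neither $G$ nor the law of $X$. So we may average over a uniform $g$, and over the design we obtain
\[
\E\sum_j(\hat u_j'Z_{(1)}g)^4\le3k^{-2}\E\|Z_{(1)}Z_{(1)}'\|_F^2\lesssim nM .
\]
With probability at least $0.99$ the sum is $\lesssim nM$. Then $\E[|X\hat\beta|^2|X]\le8n/M+CnM^2/\lambda\le n/16$ for all $\lambda\ge C_1M^2$, where $C_1$ is a large constant. Since $|X\beta^*|^2\ge n/2$ and $\|Z\|\le3\sqrt n$, the risk is $\gtrsim1$ for these $\lambda$.

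\emph{Step 3: the last PC.} Let $\tilde X=[Z_{(2)},\sqrt\epsilon\,\zeta]$, which has $\tilde p=n-2k$ columns. Let $\Psi$ be either $(X'X)^{-1}$ or $(\tilde X'\tilde X)^{-1}$. Its last diagonal entry $\psi$ is the reciprocal of $\epsilon\chi^2_{k+1}$ or of $\epsilon\chi^2_{2k+1}$, so $1/(4\epsilon k)\le\psi\le2/(\epsilon k)$ with probability $1-o(1)$. Deleting the last row and column of $\Psi$ leaves a matrix of norm at most $s_{\min}(Z)^{-2}\le\eta:=16M/k\le64c_0\psi$. So the largest eigenvalue of $\Psi$ lies in $[\psi,\psi+\eta]$, and all others are at most $\eta$. Expanding $\psi$ in the eigenbasis shows that the squared last coordinate of the leading eigenvector is at least $1-\eta/\psi\ge1-64c_0$.

For $X$, this gives $\hat\mu_p\ge c_0/(4M^2)$ and $(e_p'\hat v_p)^2\ge1/2$. Write $\hat\beta-\beta^*=\Delta_1+\Delta_2$, where $\Delta_2$ is the component along $\hat v_p$. Both rules satisfy $(1-w_p)^2z_p^2\le t_p$. So, for $\lambda\le C_1M^2$,
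\begin{equation}\label{eq:last}
\E\ns{\Delta_2}^2\le s_{\min}(Z)^{-2}(2+2t_p)\lesssim\frac{C_1M^6}{c_0n}.
\end{equation}
Since $\Delta_1\perp\hat v_p$, its last coordinate carries at most half of $|\Delta_1|^2$. By Lemma~\ref{lem:one}(i),
\begin{equation}\label{eq:rest}
\E\ns{\Delta_1}^2\ge\tfrac12\E|\Delta_1|^2\gtrsim\sum_{j<p}(\theta_j^2\wedge1)/\hat\sigma_j^2 .
\end{equation}
The right side does not depend on $\lambda$. It remains to show that it is $\gtrsim1$, because the risk is at least $\frac12\E\ns{\Delta_1}^2-\E\ns{\Delta_2}^2$ and \eqref{eq:last} is small.

\emph{Step 4: the neighboring PCs.} Write $\tilde X=\sum_{i\le\tilde p}\tilde\sigma_i\tilde u_i\tilde v_i'$, with the $\tilde u_i$ chosen as functions of $\tilde X\tilde X'$, and let $o_i$ be the last coordinate of $\tilde v_i$. Then
\[
\theta_j=\hat u_j'Z_{(1)}g+\beta_p\sum_{i\le\tilde p}\tilde\sigma_io_i\,\hat u_j'\tilde u_i .
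\]
Put $\bar o=(o_i)_{i<\tilde p}$. Step 3 gives $|\bar o|^2\le64c_0$, $\tilde\sigma_{\tilde p}^2\le4\epsilon k$ and $\tilde\sigma_{\tilde p}^2\le\tilde\sigma_{\tilde p-1}^2/2$. For $\Psi=(\tilde X'\tilde X)^{-1}$, we also have $\sum_{i<\tilde p}\tilde\sigma_i^{-2}\le\tr\Psi-\psi$. By the inverse Wishart formula the right side has mean $(\tilde p-1)/(2k-1)\le M$, so it is at most $100M$ with probability at least $0.99$.

Condition on $Z_{(1)}$, $\tilde X\tilde X'$ and the sign of $o_{\tilde p}$, and assume these bounds on the $\tilde\sigma_i$. This fixes $G$, and we choose the $\hat u_j$ as functions of $G$. The density of $\tilde X$ is a function of $\tilde X\tilde X'$ multiplied by $\exp\{-\frac12(\epsilon^{-1}-1)\sum_i\tilde\sigma_i^2o_i^2\}$. Hence the conditional density of $\bar o$ on the unit ball is proportional to
\[
(1-|\bar o|^2)^{-1/2}\exp\Big(-\frac12\sum_{i<\tilde p}a_io_i^2\Big),\qquad a_i=(\epsilon^{-1}-1)(\tilde\sigma_i^2-\tilde\sigma_{\tilde p}^2)\in\Big[\frac{\tilde\sigma_i^2}{4\epsilon},\frac{\tilde\sigma_i^2}{\epsilon}\Big].
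\]
Since $\sum_i1/a_i\le400c_0\le1/2$, the law $Q=N(0,\diag(1/a_i))$ gives the unit ball mass at least $1/2$. On $\{|\bar o|^2\le1/2\}$, the conditional density is therefore at most $2\sqrt2$ times that of $Q$.

Define $\tilde\theta_j$ as $\theta_j$, but with $o_{\tilde p}$ replaced by its sign. Then
\begin{equation}\label{eq:replace}
\sum_j(\theta_j-\tilde\theta_j)^2\le(64c_0)^2\cdot4k/M .
\end{equation}
Under $Q$, the variable $\tilde\theta_j$ is Gaussian with variance at least $\pi_j/M$, where $\pi_j=\sum_{i<\tilde p}(\hat u_j'\tilde u_i)^2$. Since $\sum_{j\le p}(1-\pi_j)=k+1$, there is a set $J\subset\{p-4k,\dots,p-1\}$ of size $k$ on which $\pi_j\ge1/2$. For $j\in J$ and $c_4=1/800$, the conditional probability that $\tilde\theta_j^2\le c_4^2/M$ and $|\bar o|^2\le1/2$ is at most $4c_4$. So, outside a further event of probability $0.01$, at least half of the $j\in J$ have $\tilde\theta_j^2>c_4^2/M$. The map $\theta\mapsto\{\sum_{j\in J}(\theta_j^2\wedge1)\}^{1/2}$ is $1$-Lipschitz. For $c_0$ small enough, \eqref{eq:replace} thus gives $\sum_{j\in J}(\theta_j^2\wedge1)\gtrsim k/M$.

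Finally, we use a theorem of \citet{Szarek1991}: for $1\le l\le n/2$, the $(n-l)$th largest singular value of an $n\times n$ standard Gaussian matrix is at most $Cl/\sqrt n$ with probability at least $1-Ce^{-cl^2}$. By interlacing, $\hat\sigma_{p-4k}$ is at most the $(n-6k-1)$th singular value of $Z_{(2)}$, which is a submatrix of such a matrix. So $\hat\sigma_j^2\lesssim k^2/n=k/M$ for $j\in J$. The right side of \eqref{eq:rest} is therefore $\gtrsim1$, which completes the proof. \qed

\end{document}
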